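# Fast Forgetting Forces Heavy Tails: Optimal Tail Bounds for Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic approximation with multiplicative Markovian noise, and ask whether a better algorithm can avoid the heavy tails of the constant step-size recursion. We allow any algorithm that observes the noisy update direction at its own iterate. It may be nonlinear, randomized, and have unlimited memory. We obtain three results. (i) If the $q$-th moment of the error forgets the initial state at rate $\epsilon$ and settles at Gaussian size, then on every problem with diffuse noise the moments of order above $C\epsilon^{-1-1/q}$ diverge. This order is attained. (ii) On scalar problems, the linear recursion has the best tail exponent among all algorithms that obey its drift inequality, including the leading constant. (iii) If an algorithm need only track a moving root in mean square, then all its moments can be finite, but the best worst-case tail at level $R$ is log-normal, $\exp(-\Theta(\epsilon^{-2}\log^2R))$. As a by-product, we show that such algorithms can remove the heavy tails of temporal difference learning if they also see the rewards and features, but not in general from the update direction alone.

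## 1. Introduction

Stochastic approximation finds the root of a function from noisy evaluations at the current iterate. It underlies both stochastic gradient descent and temporal difference (TD) learning. The step-size is often held at a constant $\epsilon$, because the algorithm then forgets its past geometrically and can follow a root that moves [3]. Srikant and Ying [14] found two consequences of this choice for linear recursions with Markovian noise. Moments up to order roughly $1/\epsilon$ are bounded by those of a Gaussian. Moments of much higher order can be infinite, even though the noise is bounded. We show that the second property is a consequence of the first, whatever the algorithm.

Heavy tails are now well understood for particular recursions. The underlying theory is due to Kesten [11], and it was applied to stochastic gradient descent in [9, 10]. Durmus et al. [5] proved that the fixed step-size linear recursion admits no exponential concentration bound. Tail bounds and counterexamples for diminishing step-sizes appear in [1, 4], and averaged iterates are treated in [12]. A lower bound for linear-span methods with fixed coefficients is proved in [7], but there the noise itself is heavy-tailed. These results leave open whether clipping, medians, restarts or some new device can remove the tails at no cost. Clipping does give light tails when it is tuned to a known distance to the root [8]. We know of no earlier lower bound for bounded multiplicative noise that covers all algorithms.

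Our first theme is a change of measure. The noise can imitate a problem whose root is moving away, and an algorithm that forgets quickly must follow this decoy. Arguments of this type go back to Bahadur [2], and they underlie the trade-off between delay and false alarms in change detection [13]. The closest result in spirit is that of Fan and Glynn [6], who show that asymptotically optimal bandit algorithms have heavy-tailed regret.

Our second theme is that an algorithm can expose a decoy by briefly returning to its starting point. Its error guarantee limits how often it can do so. We determine this limit and construct algorithms that reach it, which gives matching upper bounds for Hurwitz problems with Markovian noise.

Section 2 contains the model and the main results, Section 3 applies them to TD learning, and Section 4 concludes. The longer proofs are in the appendices.

## 2. Stochastic Approximation with Multiplicative Noise

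At time $k$, an algorithm chooses an iterate $\Theta_k\in\mathbb R^d$ and observes
$$Y_k=A(X_k)(\Theta_k-\theta_k)+\sigma_k\,b(X_k).\tag{1}$$
Here $\{X_k\}$ is a Markov chain on a general state space, unaffected by the algorithm. The root $\theta_k$ and the noise level $\sigma_k\ge0$ are deterministic. A problem is *static* if they do not depend on $k$, and *centered* if $\theta_k=0$ and $\sigma_k=1$. The linear recursion with step-size $h$ is $\Theta_{k+1}=\Theta_k+hY_k$.

An *algorithm* has a state $S_k$ in an arbitrary measurable space. Its iterate is $\Theta_k=\Theta(S_k)$, and $S_{k+1}$ is a possibly randomized function of $(S_k,Y_k)$. The state may contain the time and the whole history. The algorithm starts from a fixed state with $\Theta_0=0$, unless we say otherwise.

### 2.1 Notation, Assumptions, and Key Ideas

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. We also write $\|Z\|_q=(E|Z|^q)^{1/q}$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. Fix $\tau,\gamma\ge1$. All problems satisfy the following versions of the assumptions in [14].

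- **Assumption 1:** For some matrix $\bar A$,
$$\sum_{k\ge1}\sup_x\big|E[A(X_k)\mid X_0=x]-\bar A\big|\le\tau,\qquad\sum_{k\ge1}\sup_x\big|E[b(X_k)\mid X_0=x]\big|\le\tau.$$
- **Assumption 2:** $|A(x)|\le1$ and $|b(x)|\le1$ for all $x$.
- **Assumption 3:** $\bar A$ is Hurwitz, and the solution of $\bar A^\top P+P\bar A=-I$ satisfies $|P|\le\gamma$.

The Lyapunov equation gives $P\succeq I/2$ and $|\bar Ax|\ge|x|/(2\gamma)$.

The lower bounds need noise that can mislead. Let $\beta,\mu\in(0,1]$. A centered problem is **$(\beta,\mu)$-diffuse** if, given the past and $\Theta_k=x$, the law of $Y_k/\langle x\rangle$ has a component with density at least
$$\beta\mu\,(\mu+|y|)^{-d-1}\tag{2}$$
at every $y$ within distance $\beta$ of $0$ or of $\bar Ax/\langle x\rangle$. We say *diffuse* when $\mu=1$. For this it suffices that the conditional law of $(A(X_k),b(X_k))$ have a density uniformly bounded below near $(0,0)$ and near $(\bar A,0)$. Appendix A gives an example for every $\mu$, with $\beta$ depending only on $d$.

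Next we describe what is asked of an algorithm. Fix $K\ge1$ and $0<\epsilon\le1/2$. An *error function* is a finite function $V(S,\theta)$ such that
$$V(S,\theta)\ge|\Theta(S)-\theta|,\qquad|V(S,\theta)-V(S,\theta')|\le K|\theta-\theta'|.$$
The basic example is $|\Theta(S)-\theta|$. Other choices can include momentum or other internal variables.

- **Moment bound $(M_q)$.** There is an error function such that, on every static problem and from every state $S_0$,
$$\|V(S_t,\theta)\|_q\le K\big(e^{-\epsilon t}V(S_0,\theta)+\sqrt{q\epsilon}\,\sigma\big)\quad\text{for all }t\ge0.$$
- **Tracking bound $(T)$.** On every problem, from the algorithm's own initial state,
$$\|\Theta_k-\theta_k\|_2\le Ke^{-\epsilon k}|\theta_0|+K\max_{j<k}e^{-\epsilon(k-j)}\Big(\frac{|\theta_{j+1}-\theta_j|}{\epsilon}+\sqrt\epsilon\,\sigma_j\Big).$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d,\tau,\gamma$ and, in lower bounds, on $K,\beta$. They may change from line to line.

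**Remark.** Apart from mixing-time factors and the shape of the transient term, $(M_q)$ is the form of the bounds in [14]. The linear recursion, run on mini-batches, satisfies $(T)$ and satisfies $(M_q)$ for all $2\le q\le c/\epsilon$; see Appendix C. Neither condition gives the algorithm a bound on the root or on the noise level. If a bound on the root were known, a projection would remove the tails.

The intuition for our results is as follows. Suppose the iterate is at a large distance $s$ from the root. A decoy root near the iterate would produce observations much smaller than $s$. The true problem produces such observations whenever $A(X_k)$ happens to be near zero, so imitating the decoy costs a constant factor in probability per step.

The imitation can fail if the algorithm visits the true root, since the decoy predicts a large observation there. But if the decoy is at distance $\eta s$ from the iterate, $(M_q)$ allows such a visit only with probability about $\eta^q$ per step. For $\eta\approx\epsilon^{1/q}$, the algorithm must therefore reach the decoy in about $1/\epsilon$ steps, usually without any such visit. Repeating this $\eta^{-1}\log R$ times takes the iterate to distance $R$.

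### 2.2 Moment Bounds Force Power-Law Tails

We first state the cost of imitation. The proof is in Appendix A.

**Lemma 1.** *Consider a $(\beta,\mu)$-diffuse problem, and condition on the history up to some time, relabeled $0$. Let $0<\nu\le\min(\mu,\beta/8)$, let $z_0,\dots,z_{n-1}$ be fixed points, and put*
$$s_t=1+|z_t|,\qquad w_t=|\Theta_t-z_t|/s_t.$$
*Let $Q$ be the law of the next $n$ steps when the observations are replaced by*
$$Y_t=\bar A(\Theta_t-z_t)+\nu s_t\xi_t,\tag{3}$$
*with $\xi_t$ independent and uniform on the unit ball. Let $G$ be an event determined by these observations and the algorithm's states. Suppose that on $G$ we have $\sum_{t<n}w_t^2\le H$, and $w_t\le\beta/8$ whenever $z_t\ne0$. Then*
$$\Pr(G)\ge Q(G)\exp\big(-Cn-dn\log(\mu/\nu)-H/\mu^2\big).$$

The decoy (3) is itself a problem of the form (1), so the algorithm's guarantees apply to it.

**Theorem 2.** *Suppose an algorithm satisfies $(M_q)$ for some $2\le q\le1/\epsilon$. Then on every diffuse problem and for every $R\ge2$,*
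$$\liminf_{k\to\infty}\Pr(|\Theta_k|\ge R)\ge R^{-C\epsilon^{-1-1/q}}.$$
*In particular, $E|\Theta_k|^p\to\infty$ for every $p>C\epsilon^{-1-1/q}$.*

**Proof.** Put $\delta=\epsilon^{1/q}$. The function $\log(q\epsilon^{1-2/q})$ is convex in $1/q$, and it is at most $\log4$ at both $q=2$ and $q=1/\epsilon$. Hence $\sqrt{q\epsilon}\le2\delta$.

Let $\nu$ be a small constant, chosen below, and let $u$ be a unit vector. Define
$$\eta=16K\nu\delta,\qquad s_j=(1+\eta/K)^j,\qquad z_j=(s_j-1)u.$$
Call a state *$j$-ready* if $V(S,z_j)\le\eta s_j$.

*Moving one stage outward.* A $(j-1)$-ready state satisfies $V(S,z_j)\le2\eta s_j$. From such a state, run the decoy with fixed root $z_j$ for $n=\lceil\epsilon^{-1}\log(16K)\rceil$ steps. Under $Q$, condition $(M_q)$ gives
$$\|V(S_t,z_j)\|_q/s_j\le2K\eta e^{-\epsilon t}+\eta/8.$$
The right side is at most $3K\eta$ for all $t$, and at most $\eta/4$ at $t=n$. So $S_n$ is $j$-ready with $Q$-probability at least $15/16$. Moreover,
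$$Q\Big(\max_{t<n}w_t>\beta/8\Big)\le n\Big(\frac{24K\eta}{\beta}\Big)^q=\epsilon n\Big(\frac{384K^2\nu}{\beta}\Big)^q.$$
Since $\epsilon n\le1+\log(16K)$, we can choose $\nu=\nu(K,\beta)\le\beta/8$ so that this is at most $1/4$ for all $q\ge2$, and so that $\eta\le1/2$. Apply Lemma 1 with $H=n$. On the true problem, $S_n$ is $j$-ready with conditional probability at least $e^{-C/\epsilon}$.

*Getting started.* Apply $(M_q)$ to the true problem. For all large $k$, we have $V(S_k,0)\le6K\delta$ with probability at least $3/4$. From such a state, run the decoy with root $0$ for $n_0=\lceil\epsilon^{-1}\log(3K/\nu)\rceil$ steps. Under $Q$,
$$\|V(S_t,0)\|_q\le6K^2\delta e^{-\epsilon t}+\eta/8.$$
This is at most $8K^2$ for all $t$, and at most $\eta/4$ at $t=n_0$. So with $Q$-probability at least $1/2$, the final state is $0$-ready and $\sum_{t<n_0}w_t^2\le256K^4n_0$. By Lemma 1, the final state is $0$-ready with true probability at least $e^{-C/\epsilon}$.

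*Conclusion.* Let $J$ be the first index with $s_J\ge3R$. Then $J\le C\delta^{-1}\log R$, and a $J$-ready state has $|\Theta|\ge s_J/2-1\ge R$. Therefore, for all large $k$,
$$\Pr\big(|\Theta_{k+n_0+Jn}|\ge R\big)\ge\tfrac34e^{-C(J+1)/\epsilon}.$$
This proves the tail bound. The statement about moments follows by letting $R\to\infty$. ∎

If $\Theta_k$ has a limiting distribution, that distribution inherits the same tail bound. The next theorem, proved in Appendix D, shows that the exponent is sharp.

**Theorem 3.** *There are constants $K,C,c$ such that, for every $2\le q\le c/\epsilon$, some algorithm satisfies $(M_q)$ and, on every static problem,*
$$\sup_k\|\Theta_k-\theta\|_p\le C(|\theta|+\sigma)\qquad\text{for }p=c\,\epsilon^{-1-1/q}.$$

**Remark.** A mean-square bound allows finite moments up to order $\epsilon^{-3/2}$, and no further. Once $q\ge\log(1/\epsilon)$, the threshold has order $1/\epsilon$. Thus Gaussian bounds on only logarithmically many moments already force the blow-up found in [14], at the same order.

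### 2.3 The Exact Exponent under a Drift Condition

Finite-time bounds are usually proved by bounding the drift of a Lyapunov function. A drift bound controls whole sample paths, which makes visits to the true root far more expensive. For scalar problems this lets us find the leading constant. The noise may now be discrete.

Let $d=1$ and $\bar A=-a$. Consider the following condition.

- **Drift bound $(D)$.** There is an error function with the following property. For every state $S$, every $\theta$, and every random observation $Y$ with $EY=-a(\Theta(S)-\theta)$ and $|Y-EY|\le\sigma$, the next state $S'$ satisfies
$$E\,V(S',\theta)^2\le(1-\epsilon)^2V(S,\theta)^2+K_1\epsilon^2\sigma^2.$$

The linear recursion with $h=\epsilon/a$ satisfies $(D)$ with $V=|\Theta-\theta|$, $K=1$ and $K_1=a^{-2}$.

**Theorem 4.** *Consider a centered scalar problem with i.i.d. noise $(A,b)$ such that $\Pr(A>0,\,b\ne0)>0$. Let $\kappa>0$ solve $Ee^{\kappa A}=1$. Fix $K$, $K_1$ and $\zeta>0$. For all sufficiently small $\epsilon$ there is $c_\epsilon>0$ such that every algorithm satisfying $(D)$ has*
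$$\liminf_{k\to\infty}\Pr(|\Theta_k|\ge R)\ge c_\epsilon\,R^{-(\kappa a+2\kappa(K-1)+\zeta)/\epsilon}\qquad\text{for all }R\ge1.$$

The proof is in Appendix B.

**Remark.** Let $h\le1$ and $1\le p<\kappa/h=\kappa a/\epsilon$. Then $E|1+hA|^p\le Ee^{phA}<1$, so Minkowski's inequality shows that the linear recursion has a bounded $p$-th moment. Its tail exponent is therefore optimal, up to a factor $1+o(1)$, among all algorithms that satisfy $(D)$ with $K=1$.

After rescaling, the theorem applies to the example in [14], where $(A,b)$ is $(-2,-1)$ or $(1,1)$ with equal probability. The optimal exponent there is asymptotic to $h^{-1}\log\frac{1+\sqrt5}{2}$.

### 2.4 Tracking Forces Log-Normal Tails

Conditions $(M_q)$ and $(D)$ constrain every state of the algorithm. Condition $(T)$ constrains only its average behavior from its own initial state. This lets the algorithm schedule its returns in secret. Power laws can then be avoided, but heavy tails remain.

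**Theorem 5.** *Suppose an algorithm satisfies $(T)$. Let $R\ge2$, $L=\log(3R)$ and $\sqrt\epsilon/L\le\mu\le1$. On every $(\beta,\mu)$-diffuse problem,*
$$\liminf_{k\to\infty}\Pr(|\Theta_k|\ge R)\ge\exp\Big(-\frac{CL^2}{\epsilon^2}\log\frac{e\mu L}{\sqrt\epsilon}\Big).$$

**Proof.** Put
$$\nu=\frac{\beta^2\sqrt\epsilon}{4096K^2L},\qquad\rho=\nu\epsilon^{3/2},\qquad n_0=\Big\lceil\frac{\log(1/\nu)}{\epsilon}\Big\rceil,\qquad n=\Big\lceil\frac{L}{\log(1+\rho)}\Big\rceil.$$
Then $n+1\le4L/\rho$ and $n_0+n\le CL^2/\epsilon^2$.

Fix any time $k$ and a unit vector $u$. Consider the problem that agrees with the true one before time $k$ and follows (3) afterwards, in two phases. For the first $n_0$ steps the root is $0$. After that it is $z_t=((1+\rho)^t-1)u$ for $t=0,\dots,n$. Adding the time to the state of the chain shows that this problem satisfies Assumptions 1–3.

In the first phase, $(T)$ gives $\|w_t\|_2\le K\sqrt\epsilon\,e^{-\epsilon t}$, so $E_Q\sum w_t^2\le K^2$. In the second phase it gives $\|w_t\|_2\le2K\nu\sqrt\epsilon$, so
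$$E_Q\sum_{t=0}^nw_t^2\le\frac{16K^2\nu L}{\sqrt\epsilon}=\frac14\Big(\frac\beta8\Big)^2.$$
With $Q$-probability at least $1/2$, the first sum is at most $4K^2$ and the second is at most $(\beta/8)^2$. On that event the final iterate has norm at least $\frac78\cdot3R-1\ge R$.

Apply Lemma 1 with $H=4K^2+1$, and average over the history before time $k$, which has the same law in both problems. Since $H/\mu^2\le CL^2/\epsilon$, the stated bound holds at time $k+n_0+n$ for every $k$. ∎

Taking $\mu=1$ shows that, on every diffuse problem, $E\exp(|\Theta_k|^r)\to\infty$ for every $r>0$. Taking $\mu=\sqrt\epsilon/L$ shows that the worst-case tail is at least $\exp(-C\epsilon^{-2}\log^2R)$. Appendix E proves the matching upper bound.

**Theorem 6.** *There are constants $K,c,R_0$ such that the following hold for $\epsilon\le c$.*

*(a) For each $R\ge R_0$, some algorithm satisfies $(T)$ and, on every static problem,*
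$$\sup_k\Pr\big(|\Theta_k-\theta|>R(|\theta|+\sigma)\big)\le\exp(-c\,\epsilon^{-2}\log^2R).$$

*(b) A single algorithm satisfies $(T)$ and achieves this bound for all $R\ge R_0$, with $\log R$ replaced by $\log R/\log\log R$. Each of its moments is bounded uniformly in time.*

## 3. TD Learning

TD(0) with linear function approximation uses the update direction
$$Y_k=\phi_k\big(r_k+\alpha\,\phi_k'^\top\Theta_k-\phi_k^\top\Theta_k\big).$$
Here $\phi_k$ and $\phi_k'$ are the features of a state and its successor, $r_k$ is the reward, and $\alpha$ is the discount factor. TD($\lambda$) replaces the leading $\phi_k$ by an eligibility trace. For finite ergodic chains with normalized, full-rank features, both are static problems of the form (1) that satisfy Assumptions 1–3 for some $\tau$ and $\gamma$ [14, Section 3].

### 3.1 Optimizers That See Only the Update Direction

Suppose transitions are sampled independently, as from a replay buffer, and only $Y_k$ is passed to an optimizer. Take two states with scalar features $1/2$ and $1$, uniform transitions, and independent symmetric rewards $\pm1$. This problem is centered.

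If $1/2<\alpha<1$, the transition from the first state to the second has $A=\frac12(\alpha-\frac12)>0$ and $b\ne0$. By Theorem 4, every optimizer satisfying $(D)$ with small $\epsilon$ has power-law errors on this on-policy problem. When $K=1$, its exponent is asymptotically no better than that of plain TD(0).

### 3.2 Algorithms That See Rewards and Features

A TD algorithm usually has more information. It can compute the observation that it would have received at the origin,
$$\tilde Y_k=-A(X_k)\theta+\sigma b(X_k),$$
because this is the reward times the feature or trace. That is enough to escape the lower bounds.

**Corollary 7.** *Suppose $\tilde Y_k$ is observed along with $Y_k$, and let $\epsilon\le c$. There is one algorithm that satisfies $(M_q)$ for all $2\le q\le c/\epsilon$ and, on every static problem,*
$$\|\Theta_k-\theta\|_q\le C\big(e^{-\epsilon k}|\theta|+\sqrt{q\epsilon}\,(|\theta|+\sigma)\big)\qquad\text{for all }q\ge2.$$

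The proof is at the end of Appendix D.

## 4. Conclusions

When multiplicative noise can mislead, an algorithm that sees only the update direction cannot combine geometric forgetting with light tails. A $q$-th moment bound allows a tail exponent of order exactly $\epsilon^{-1-1/q}$. A drift bound makes the scalar linear recursion asymptotically optimal. A tracking bound allows log-normal tails and nothing lighter.

We have not optimized the dependence on the dimension, the mixing time or the conditioning. We also do not know whether the $\log\log R$ factor in Theorem 6(b) is necessary.

## Appendix A. Proof of Lemma 1, and Examples

Fix one step, and write $x,z,s,w$ for $\Theta_t,z_t,s_t,w_t$. If $z=0$, then $s=1\le\langle x\rangle$. If $w\le\beta/8$, then $\langle x\rangle\ge(1+|x|)/\sqrt2\ge s/2$. In both cases
$$s/2\le\langle x\rangle\le s(1+w).$$

Under $Q$, the vector $y=Y_t/\langle x\rangle$ is uniform on a ball of radius $\nu s/\langle x\rangle$. Its density is at most $C(1+w)^d\nu^{-d}$, and $|y|\le2(w+\nu)$. If $w\le\beta/8$, then $|y|\le\beta$. If $z=0$, then $y$ is within $\nu\le\beta$ of $\bar Ax/\langle x\rangle$. So (2) applies on the whole support of $y$.

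Hence the conditional law of $Y_t$ under $Q$ is at most the true conditional law multiplied by
$$\frac{C(1+w)^d(3\mu+2w)^{d+1}}{\mu\nu^d}\le C\Big(\frac\mu\nu\Big)^d\Big(1+\frac w\mu\Big)^{2d+1}\le C\Big(\frac\mu\nu\Big)^de^{w^2/\mu^2}.$$
This remains true after averaging over the hidden state of the chain. The algorithm's transitions are the same under both laws. Multiplying over the $n$ steps proves the lemma. ∎

**Examples.** In a centered problem, $Y_k/\langle x\rangle=[A\ \ b]\,v$, where $v=(x,1)/\langle x\rangle$ is a unit vector. The map $[A\ \ b]\mapsto[A\ \ b]v$ is an orthogonal projection onto $d$ coordinates, up to a rotation. This gives the sufficient condition stated after (2).

For general $\mu$, take i.i.d. noise as follows. With probability $1/2$, let $(A,b)=(-I,0)$. Otherwise draw $[A\ \ b]$ from the isotropic Cauchy law of scale $\mu$ on $\mathbb R^{d(d+1)}$, conditioned to have Frobenius norm at most $1$. Then $\bar A=-I/2$.

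Before conditioning, $y=[A\ \ b]v$ has density $c_d\,\mu(\mu^2+|y|^2)^{-(d+1)/2}$. Given $y$, the remaining coordinates have a fixed law with positive density, scaled by $(\mu^2+|y|^2)^{1/2}$. For $|y|\le3/4$, their norm is at most $1/2$ with probability at least $c_d'$, and the Frobenius constraint then holds. So (2) holds for some $\beta=\beta(d)\le1/4$.

## Appendix B. Proof of Theorem 4

By reflection, assume that $\Pr(A>0,b>0)>0$. Let $\Lambda(r)=\log Ee^{rA}$ and $a_*=\Lambda'(\kappa)\in(0,1]$. Fix $\delta\in(0,1)$ and $0<\lambda<a_*/(a+a_*)$. In this proof, constants may depend on the noise law and on $K,K_1,\delta,\lambda$. They depend on $\epsilon$ only when so marked.

**Step 1: reweighting the noise.** Given $s\ge1$, a decoy root $z=s-1$ and an iterate $x$, we reweight $(A,b)$ so that $Y=Ax+b$ has mean $a(z-x)$.

First let $s$ be large and $|x-z|\le\lambda s$. Then $a(z-x)/x$ lies within $o(1)$ of the interval
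$$\Big[-\frac{a\lambda}{1+\lambda},\ \frac{a\lambda}{1-\lambda}\Big]\subset(-a,a_*).$$
Under the weight $e^{rA-\Lambda(r)}$, the mean of $Y/x$ is $\Lambda'(r)+O(1/x)$, and it is continuous in $r$. So there is $s_*$ such that, for $s\ge s_*$, some $r\in[0,\kappa]$ gives the required mean. Since $\Lambda''\le1$ and $r\Lambda'(r)-\Lambda(r)$ is increasing,
$$\log E\,e^{(1+\delta)(rA-\Lambda(r))}\le\delta\big(\kappa a_*+\delta\kappa^2/2\big).\tag{4}$$

Now let $s<s_*$. Conditioning on $\{A>0,b>0\}$ gives $Y$ a mean $a_+x+b_+$ with $a_+,b_+>0$. Since $Eb=0$, the event $\{b<0\}$ has positive probability. Mixing a small amount of the law conditioned on this event into the true law gives a mean $-a_-x-b_-$ with $a_-,b_->0$. If $\lambda_0\le\lambda$ is small enough and $|x-z|\le\lambda_0s$, the required mean lies between these two. A mixture attains it, with a weight bounded by a constant.

**Step 2: following the decoy.** Let $s_0=1$. Put $\lambda_t=\lambda_0$ if $s_t<s_*$, and $\lambda_t=\lambda$ otherwise. Define
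$$\rho_t=\frac{(1-\delta)\epsilon\lambda_t}{K-\lambda_t},\qquad s_{t+1}=(1+\rho_t)s_t,\qquad\ell_t=\lambda_ts_t,\qquad V_t=V(S_t,s_t-1).$$
Let $G_n=\{V_t<\ell_t\text{ for all }t\le n\}$. Let $Q$ use the weights of Step 1 as long as $V_t<\ell_t$, and the true law afterwards.

On $G_t$ we have $|Y_t|\le3s_t$. Condition $(D)$ and the Lipschitz property of $V$ give
$$E_Q[V_{t+1}\mid\text{past}]\le f(V_t)+K\rho_ts_t,\qquad f(v)=\sqrt{(1-\epsilon)^2v^2+M^2\epsilon^2\ell_t^2},$$
where $M=6\sqrt{K_1}/\lambda_0$. For small $\epsilon$ we have $f(\ell_t)\le(1-(1-\delta)\epsilon)\ell_t$. The choice of $\rho_t$ then gives $\ell_{t+1}\ge f(\ell_t)+K\rho_ts_t$. Since $f$ is convex, on $G_t$,
$$E_Q[\ell_{t+1}-V_{t+1}\mid\text{past}]\ge f(\ell_t)-f(V_t)\ge\frac{f(\ell_t)-f(0)}{\ell_t}(\ell_t-V_t)\ge\big(1-(1+M)\epsilon\big)(\ell_t-V_t).$$
Replacing $\ell_{t+1}-V_{t+1}$ by its positive part only increases the left side. By induction,
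$$E_Q[(\ell_n-V_n)1_{G_n}]\ge\big(1-(1+M)\epsilon\big)^n(\ell_0-V_0).$$
Since $\ell_n\le e^{C\epsilon n}$, we get $Q(G_n)\ge ce^{-C\epsilon n}$ whenever $V_0\le\lambda_0/2$.

**Step 3: changing measure.** Let $\mathcal L$ be the likelihood ratio over $n$ steps. Hölder's inequality gives
$$\Pr(G_n)\ge Q(G_n)^{(1+\delta)/\delta}\big(E\mathcal L^{1+\delta}\big)^{-1/\delta}.$$
The number of steps with $s_t<s_*$ is bounded independently of $n$. So by (4),
$$\Pr(G_n)\ge c_\epsilon\exp\big(-n(\kappa a_*+\delta\kappa^2/2+C\epsilon)\big).$$

On $G_n$ we have $|\Theta_n|\ge(1-\lambda)s_n-1$. This reaches $R$ for some $n\le C_\epsilon+\log R/\log(1+\rho)$, where $\rho$ is the eventual value of $\rho_t$. The resulting tail exponent is
$$\frac{\kappa a_*+\delta\kappa^2/2+C\epsilon}{\log(1+\rho)}.$$
Multiply it by $\epsilon$ and let $\epsilon\to0$. Then let $\delta\to0$ and $\lambda\to a_*/(a+a_*)$. The limit is
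$$\kappa\big(a+(K-1)(a+a_*)\big)\le\kappa a+2\kappa(K-1).$$

It remains to check the starting condition. Condition $(D)$ applies to the true observation with $\theta=0$ and $\sigma=2V(S_k,0)+1$. For small $\epsilon$ it gives $\limsup_kEV(S_k,0)^2\le C\epsilon$. So at every large time, $V(S_k,0)\le\lambda_0/2$ with probability at least $1/2$, and Step 2 can start there. ∎

## Appendix C. A Mini-Batch Recursion

Consider $n$ consecutive steps in which $\sigma_k\le\bar\sigma$. Let $\hat A$ and $\hat b$ be the averages of $A(X_k)$ and $\sigma_kb(X_k)$ over these steps. Conditionally on the past,
$$\Pr(|\hat A-\bar A|>t)+\Pr(|\hat b|>t\bar\sigma)\le Ce^{-cnt^2}.\tag{5}$$
To see this, take any entry of $n(\hat A-\bar A)$ or of $n\hat b/\bar\sigma$. By Assumptions 1 and 2, its conditional mean and the increments of its Doob martingale are bounded by $2+2\tau$. Azuma's inequality then gives (5). In particular, $\|\hat A-\bar A\|_q\le C\sqrt{q/n}$ and $\|\hat b\|_q\le C\bar\sigma\sqrt{q/n}$.

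Put $h=1/(2\gamma)$. The Lyapunov equation gives
$$(I+h\bar A)^\top P(I+h\bar A)\preceq\big(1-1/(4\gamma^2)\big)P.$$
So there is $N=N(\gamma)$ with $|(I+h\bar A)^N|\le1/40$. Let $m=\lfloor1/((N+2)\epsilon)\rfloor$, and take $\epsilon$ small.

An *epoch* starts from a vector $W$, which is $0$ in the first epoch. It consists of $N$ batches of $m$ steps, followed by a *check period* of $2m$ steps. So an epoch lasts at most $1/\epsilon$ steps.

Initially $u=u'=W$. During a batch, the iterate is $u$, and each observation adds $hY_k/m$ to $u'$. At the end of the batch we set $u=u'$. The value after $N$ batches is the *proposal* $U$. The check period determines the next starting vector $W'$.

Let $\theta$ be the root at the start of the epoch. Let $\Delta$ be the distance that the root travels during the epoch, and let $\bar\sigma$ be the largest noise level in it. Put $D=\Delta+\bar\sigma\sqrt{q/m}$.

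**Lemma 8.** *The following hold conditionally on the past.*

*(a) For $2\le q\le cm$,*
$$\|U-\theta\|_q\le\tfrac1{20}|W-\theta|+CD.$$
*From any step within the batches, each later value of $u$ or $u'$ in the epoch has $L^q$ distance at most $C(|u-\theta|+|u'-\theta|+D)$ from $\theta$.*

*(b) On a static problem, put $B=|\theta|+\sigma$. Every value of $u$ in the epoch has norm at most $C(|W|+B)$. There is $B_*=CB\ge16\gamma B$ such that, with probability at least $1-e^{-c_1m}$,*
$$|U|\le\tfrac12\max(|W|,B_*).$$
*Here $c_1>0$ is a constant. We call such an epoch regular.*

**Proof.** Batch $i$ maps $u-\theta$ to $(I+h\hat A_i)(u-\theta)+h\hat b_i+r_i$, where $|r_i|\le\Delta$ and $|I+h\hat A_i|\le2$. Telescoping the product gives
$$|U-\theta|\le\Big(\frac1{40}+2^N\sum_i|\hat A_i-\bar A|\Big)|W-\theta|+2^N\Big(\sum_i|\hat b_i|+N\Delta\Big).$$
With (5), this gives the first claim of (a). Any part of a batch changes $u'$ by at most $|u-\theta|+CD$ in $L^q$, which gives the second.

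For (b), use $|\hat b_i|\le\sigma$. By (5), the coefficient of $|W-\theta|$ above is at most $1/20$, except with probability $e^{-c_1m}$. ∎

We will use the following observation. Suppose that, in $L^q$, each epoch multiplies the error of $W$ by at most $1/4$ and adds at most $CD$. Suppose also that errors within the epoch are at most $C$ times the sum of its starting error and $D$. Then the error at a time $k$ in epoch $n$ is at most
$$C4^{-n}|\theta_0|+C\sum_{l\le n}4^{-(n-l)}D_l.\tag{6}$$

For $q=2$, this implies $(T)$. Indeed, by causality we may freeze the root and set the noise level to zero from time $k$ on. Then $D_l$ is at most $Ce^{n-l}$ times the maximum in $(T)$, and $n\ge\epsilon k-1$. The sum converges because $e<4$.

On static problems, (6) has the form required by $(M_q)$. Together with the second claim of Lemma 8(a), this shows that the rule $W'=U$, with iterate $U$ in the check period, satisfies both guarantees. The error function is the one defined in the next appendix.

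## Appendix D. Proofs of Theorem 3 and Corollary 7

**The algorithm.** Let $\eta=m^{-1/q}$. If $|U|\le(1+\eta)|W|$, the iterate stays at $U$ during the check period, and $W'=U$.

Otherwise the algorithm performs a check. At each step of the check period, independently, the iterate is $0$ with probability $80\gamma q/m$, and $U$ otherwise. If some observation satisfies
$$|Y_k|\ge|\Theta_k|+|U|/(16\gamma),\tag{7}$$
then $W'=U$. Otherwise the proposal is rejected, and $W'=W$.

The state space consists of the states reachable under arbitrary observations. Let $V(S,\theta)$ be the largest distance from $\theta$ to $W$, $u$, $u'$ or the current iterate. This is an error function.

**Cost of a check.** If a check occurs, then $|U-W|\ge\eta|W|$. Hence
$$\eta|\theta|\le|U-\theta|+2|W-\theta|.$$
At any later step of the check, the chance of visiting $0$ contributes at most $(80\gamma q/m)^{1/q}|\theta|\le C\eta|\theta|$ to the $L^q$ error. Combining this with Lemma 8(a), from every state $S_0$ we have
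$$\|V(S_t,\theta)\|_q\le C\big(V(S_0,\theta)+D\big)\tag{8}$$
until the next epoch starts.

**Cost of a rejection.** Condition on the history before the check, and let $C_1$ be a large constant. There are two cases.

If $|\theta|\le|U-\theta|+C_1D$, then $|W|<|U|$ gives
$$|W-\theta|\le|U-\theta|+2|\theta|\le3|U-\theta|+2C_1D.$$

Otherwise $|U|\le2|\theta|$ and $|\theta|\ge C_1\sigma\sqrt{q/m}$. Recall that $|\bar A\theta|\ge|\theta|/(2\gamma)$. By (5), the average of $\tilde Y_k$ over the check period has norm at least $|\theta|/(4\gamma)$, except with probability $\frac12\,20^{-q}$. Here we use that $C_1$ is large and $q\le cm$. On this event one of the following holds.

- Some $|\tilde Y_k|$ is at least $5|\theta|$. Then $|Y_k|\ge|\tilde Y_k|-|\Theta_k|\ge\frac32|U|$, so (7) holds at either possible iterate.
- All $|\tilde Y_k|$ are less than $5|\theta|$. Then at least a fraction $1/(40\gamma)$ of them are at least $|\theta|/(8\gamma)\ge|U|/(16\gamma)$. A visit to $0$ at any such step gives (7). The visits are independent of the chain, so all these steps are missed with probability at most $e^{-4q}\le\frac12\,20^{-q}$.

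So in the second case, rejection has probability at most $20^{-q}$. Combining the two cases,
$$\|W'-\theta\|_q\le3\|U-\theta\|_q+2C_1D+\tfrac1{20}|W-\theta|\le\tfrac14|W-\theta|+CD.$$
Iterating this inequality and using (8) proves $(M_q)$.

**High moments.** If $B=0$, every iterate is zero. So assume $B>0$, and let $Z=\max(1,|W|/B_*)$.

Since $|Y_k|\le|\Theta_k|+B$, condition (7) forces $|U|\le16\gamma B\le B_*$. Hence $Z'\le(1+\eta)Z$ in every epoch, and $Z'\le\max(1,Z/2)$ in a regular one. For $p=c_1m/(2\eta)$ and large $m$,
$$E[Z'^{\,p}\mid\text{past}]\le1+\big(2^{-p}+e^{-c_1m+p\eta}\big)Z^p\le1+Z^p/2.$$
So $EZ^p\le2$ in every epoch. By Lemma 8(b), all errors in the epoch are at most $CBZ$. Finally, $p\ge c\epsilon^{-1-1/q}$. ∎

**Proof of Corollary 7.** Keep the iterate at $U$ throughout the check period. Accept $U$ if $|U|\le|W|$ or if some $|\tilde Y_k|\ge|U|/(16\gamma)$. Otherwise keep $W$.

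Checks now cost nothing, and the rejection analysis above applies for all $q\le cm$. This gives $(M_q)$ in that range. By induction, $|W|\le16\gamma B$ always, so every error is at most $CB$. This gives the stated bound for $q>cm$. ∎

## Appendix E. Proof of Theorem 6

**The algorithm.** In epoch $n$, define the relative growth
$$g_n=\big(1-|W_n|/|U_n|\big)_+,$$
with $g_n=0$ if $U_n=0$. Choose numbers $p_j\ge0$ with $\sum_{j\ge0}p_j\le1$, and put
$$I_j=j+\lceil\log_2m\rceil,\qquad\omega_i=\frac14\sum_{j:\,I_j\ge i}p_j2^{-(I_j-i)/2}\quad(i\ge0).$$
Then $\sum_i\omega_i\le1$.

Each dyadic block of epochs $[l2^i,(l+1)2^i)$ has a clock, with an independent threshold that is uniform on $(0,1)$. The clock rings at most once. It rings in the first epoch of its block in which the running sum of $\omega_img_n^2$ over the block reaches the threshold.

If no clock rings, the iterate stays at $U$ during the check period, and $W'=U$. Otherwise the algorithm performs a check. It picks a uniformly random time among the first $m$ steps of the check period. From that time it stays at $0$ until it observes $|Y_k|\ge|U|/(16\gamma)$. At all other times it is at $U$. If such an observation arrives, then $W'=U$. If not, the check fails and $W'=0$.

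**Frequency of checks.** Take $q=2$. We also consider the variants of the algorithm in which a fixed set of clocks is disabled. Let $e_n$ be the supremum of $\|W_n-\theta\|_2$ over all variants, where $\theta$ is the root at the start of epoch $n$. It is finite because the noise is bounded.

In every variant, $g_n|\theta|\le2|U_n-\theta|+|W_n-\theta|$. By Lemma 8(a),
$$|\theta|^2Eg_n^2\le C(e_n+D)^2.$$
Until a given clock rings, the run agrees with the run in which that clock is also disabled. The latter run is independent of the clock's threshold. So a clock of level $i$ rings in epoch $n$ with probability at most $\omega_im\,Eg_n^2$, where the expectation is taken in the latter run. Summing over levels, in every variant,
$$|\theta|^2\Pr(\text{check in epoch }n)\le Cm(e_n+D)^2.\tag{9}$$

**Cost of checks.** Condition on the history before a check. If $|\theta|\le|U-\theta|+8\gamma\Delta$, this same quantity bounds the distance from $\theta$ after any visit or reset to $0$.

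Otherwise $|U|\le2|\theta|$ and $\Delta\le|\theta|/(8\gamma)$. Let $m_0=\lceil C(1+\bar\sigma^2/|\theta|^2)\rceil$, with $C$ large. By (5), with conditional probability at least $1/2$, the average of $m_0$ consecutive observations at $0$ has norm at least
$$|\bar A\theta|-|\hat A-\bar A||\theta|-|\hat b|-\Delta\ge\frac{|\theta|}{8\gamma}\ge\frac{|U|}{16\gamma}.$$
So the visit is still unsuccessful after $jm_0$ steps with probability at most $2^{-j}$.

It follows that the iterate is at $0$ at a given step with probability at most $2m_0/m$, and that the check fails with probability at most $2^{-\lfloor m/m_0\rfloor}$. Multiplied by $|\theta|^2$, these two probabilities are at most
$$C\,\frac{|\theta|^2+\bar\sigma^2}{m}\qquad\text{and}\qquad C\Big(\frac{|\theta|^2}{m^2}+\frac{\bar\sigma^2}{m}\Big),$$
respectively. For the second bound, consider $\bar\sigma\le|\theta|$ and $\bar\sigma>|\theta|$ separately.

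Combining these bounds with (9) and Lemma 8(a), every error in the epoch is at most $C(e_n+D)$ in $L^2$, and
$$e_{n+1}\le\Big(\frac1{20}+\frac C{\sqrt m}\Big)e_n+CD\le\frac14e_n+CD.$$
By (6), the algorithm satisfies $(T)$.

**The tail.** Take a static problem with $B>0$, and let $Z_n=\max(1,|W_n|/B_*)$. Observations at $0$ have norm at most $B$. So every check, successful or not, leaves $Z=1$.

By Lemma 8(b), $Z_{l+1}\le C_2Z_l$ for a constant $C_2>1$. In an epoch without a check, we also have $(1-g_l)Z_{l+1}\le Z_l$. Together these give
$$\log(Z_{l+1}/Z_l)\le Cg_l.$$

Suppose that $Z_n>1$, and let $n-\ell$ be the last earlier index at which $Z=1$. No clock rings in epochs $n-\ell,\dots,n-1$. Split this interval into dyadic blocks, with at most two of each length. A block of length $2^i$ has $\omega_im\sum g_l^2<1$, so by Cauchy–Schwarz its sum of $g_l$ is at most $\sqrt{2^i/(\omega_im)}$. If $\ell\le2^{I_j}$ and $p_j>0$, we obtain
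$$\log Z_n\le C\sum_{i\le I_j}\sqrt{\frac{2^i\,2^{(I_j-i)/2}}{p_jm}}\le C\sqrt{2^j/p_j}.$$
A larger value of $\log Z_n$ therefore requires $\ell>2^jm$.

During the interval, each regular epoch at least halves $Z$, and each other epoch multiplies it by at most $C_2$. Since $Z_n>1$, a constant fraction of the $\ell$ epochs are irregular. By Lemma 8(b) and a union bound, this has probability at most $2^\ell e^{-cm\ell}$.

Sum over $\ell>2^jm$, and recall that errors in epoch $n$ are at most $CBZ_n$. For large $m$, this gives
$$\sup_k\Pr\Big(|\Theta_k-\theta|>B\exp\big(C\sqrt{2^j/p_j}\big)\Big)\le\exp(-c\,2^j\epsilon^{-2}).$$

For (a), take the largest $j$ with $C2^{j/2}\le\log R$, and set $p_j=1$. For (b), set $p_j=1/(2(j+1)^2)$ for all $j$. The largest $j$ with $C\sqrt{2^j/p_j}\le\log R$ then satisfies $2^j\ge c(\log R/\log\log R)^2$. ∎

## References

1. S. Agrawal, S. T. Maguluri and M. Zubeldia. Concentration of general stochastic approximation under heavy-tailed Markovian noise. arXiv:2605.20999, 2026.
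2. R. R. Bahadur. On the asymptotic efficiency of tests and estimates. *Sankhyā*, 1960.
3. A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.
4. Z. Chen, S. T. Maguluri and M. Zubeldia. Concentration of contractive stochastic approximation: additive and multiplicative noise. arXiv:2303.15740, 2023.
5. A. Durmus, E. Moulines, A. Naumov, S. Samsonov, K. Scaman and H.-T. Wai. Tight high probability bounds for linear stochastic approximation with fixed stepsize. *NeurIPS*, 2021.
6. L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
7. I. Fatkhullin, F. Hübler and G. Lan. Can SGD handle heavy-tailed noise? arXiv:2508.04860, 2025.
8. E. Gorbunov, M. Danilova and A. Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. *NeurIPS*, 2020.
9. M. Gürbüzbalaban, U. Şimşekli and L. Zhu. The heavy-tail phenomenon in SGD. *ICML*, 2021.
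10. L. Hodgkinson and M. W. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. *ICML*, 2021.
11. H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 1973.
12. S. Khodadadian and M. Zubeldia. A general-purpose theorem for high-probability bounds of stochastic approximation with Polyak averaging. arXiv:2505.21796, 2025.
13. T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Transactions on Information Theory*, 1998.
14. R. Srikant and L. Ying. Finite-time error bounds for linear stochastic approximation and TD learning. *COLT*, 2019.
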